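# The Ridge Path of Sparse Portfolio Selection Can Visit Every $k$-Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Cory-Wright solve sparse portfolio selection problems by adding a ridge term $\|x\|^2/(2\gamma)$. They argue that the selected securities are stable in $\gamma$, and that the gap of their second-order cone relaxation shrinks as $\gamma$ decreases. We study how far these conclusions extend, for long-only portfolios holding at most $k$ of $n$ securities without side constraints. For all $2\le k\le n$, we construct a covariance matrix, arbitrarily close to the identity, for which each of the $\binom nk$ subsets is the unique optimal support for some $\gamma$. Further examples show that one support can be optimal on $\binom{n-3}{k-1}+1$ separate intervals when $3\le k\le n-2$, and that the gap can move between zero and positive values $\binom{n-2}{k-1}$ times when $2\le k<n$. On the other hand, if variances are at most one and expected returns are independent on $[-1,1]$ with densities at most $\phi$, the expected number of support changes is at most $46nk^2\phi$. No bound polynomial in $n$ can have a smaller exponent of $\phi$.

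*Key words:* sparse portfolio selection, regularization path, perspective relaxation, smoothed analysis.

## 1. Introduction

In the model of Markowitz (1952), an investor allocates capital among $n$ securities with expected returns $\mu$ and covariance matrix $\Sigma\succeq0$. A limit of $k$ positions restricts the allocation to
$$\mathcal X_k=\{x\ge0:\ e^\top x=1,\ \|x\|_0\le k\}.$$
Bertsimas and Cory-Wright (2021), henceforth BC, solve instances with thousands of securities after adding a ridge term. Its strength must be chosen by the user, so it matters how much the selected securities depend on that choice.

BC give evidence that they depend on it very little. Their Proposition 2 says that one support is optimal for all large $\gamma$, and its proof asserts that each support is optimal on an interval. In their Russell 1000 experiment the support changes once. Their Section 4.2 adds that the relaxation gap is monotone in $\gamma$.

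### 1.1. Problem Formulation and Main Contributions

Write $\lambda=1/\gamma$ and absorb the risk aversion into $\Sigma$. Without side constraints, BC's problem is
$$V(\lambda)=\min_{x\in\mathcal X_k}F_\lambda(x),\qquad F_\lambda(x)=\tfrac12x^\top\Sigma x+\tfrac\lambda2\|x\|^2-\mu^\top x.\tag{1}$$
Its second-order cone, or perspective, relaxation is
$$\min\Big\{\tfrac12x^\top\Sigma x+\tfrac\lambda2\sum_i\frac{x_i^2}{z_i}-\mu^\top x:\ x\in\mathcal X_n,\ z\in[0,1]^n,\ e^\top z\le k\Big\},\tag{2}$$
with $0/0=0$. Let $\mathrm{Gap}(\lambda)$ be the difference between the two optimal values.

A set $S$ is *selected* at $\lambda$ if, throughout a neighborhood of $\lambda$, Problem (1) has a unique optimal solution and its support is $S$. The *number of switches* $N$ is the largest $J$ for which sets are selected at some $\lambda_0<\dots<\lambda_J$, with consecutive sets distinct.

Our first contribution concerns the worst case.

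- For all $2\le k\le n$, a single minimum-variance instance selects all $\binom nk$ subsets within any prescribed interval of $\gamma$ (Theorem 1). For fixed $k$, this determines the largest possible $N$ up to a factor $O(\log^*n)$.
- For $3\le k\le n-2$, one support can leave and return $\binom{n-3}{k-1}$ times (Theorem 2). The interval assertion is therefore false.
- For $2\le k<n$, the gap can take both zero and positive values on each of $\binom{n-2}{k-1}$ disjoint intervals (Theorem 3). Monotonicity is therefore false as well.

Our second contribution identifies a form of stability that does hold. If $\Sigma_{ii}\le1$ and the $\mu_i\in[-1,1]$ are independent with densities at most $\phi$, then $\mathbb EN\le46nk^2\phi$ (Theorem 4). Conversely, $N\ge\phi/(\log\phi)^{O(1)}$ is attained with $n$ and $k$ of order $\log\phi$ (Theorem 5).

### 1.2. The Reach of Existing Bounds

Table 1 lists the closest results known to us. The first three concern convex problems. We know of no earlier lower bound on the path length of Problem (1).

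**Table 1.** Bounds on regularization paths.

| Reference | Model | Result |
|---|---|---|
| Gärtner et al. (2012) | Support vector machine | Exponentially many supports |
| Mairal and Yu (2012) | Lasso | Exactly $(3^n+1)/2$ pieces in the worst case |
| Li and Singer (2018) | Lasso, design noise $\sigma$ | Upper bound proportional to $\sigma^{-6}$ |
| BC | Problem (1) | Support constant for large and for small $\gamma$ |
| This paper | Problem (1) | All $\binom nk$ subsets; sharp noise exponent |

### 1.3. Background and Literature Review

**Parametric optimization.** Exponential examples go back to Murty (1980) for linear programs and Carstensen (1983) for discrete problems. We borrow two standard devices from this area: widely separated scales, and lines tangent to a parabola. Theorem 3 embeds the triangular complementarity problem of Murty (1978), of which Fathi (1979) gave a symmetric version.

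**Smoothed analysis.** The conditioning step in Theorem 4 follows the gap arguments of Beier and Vöcking (2006). Theorem 5 uses repeated folding, as in Ben-Tal and Nemirovski (2001). Folding also underlies the smoothed lower bound of Huiberts et al. (2023) for the simplex method, and the bilevel hardness proof of Sugishita and Carvalho (2025). Bach and Huiberts (2025) determine the optimal noise exponent for shadow paths of linear programs.

**Perspective relaxations.** Problem (2) is an instance of the reformulation of Frangioni and Gentile (2006). Askari et al. (2022) bound gaps of this type for low-rank data at a fixed ridge parameter.

**Connection to our approach.** In classical parametric examples, the designer chooses the function that the parameter multiplies. Here that function is $\|x\|^2$, which is the same for every equally weighted portfolio of $k$ securities. We therefore control the path through second-order deviations from equal weights. This requires no auxiliary securities, which is why every $k$-subset can be reached.

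### 1.4. Structure

Section 2 gives two reductions to Problem (1). Section 3 applies them to the worst case, and Section 4 treats random returns. Section 5 summarizes the findings. Two supporting proofs are in the appendix.

**Notation.** We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $e_S$ for the indicator vector of $S\subseteq[n]$. Unmarked norms are Euclidean or spectral. We use two consequences of strict convexity and compactness.

- **(F1)** An optimal solution with fewer than $k$ positions can move toward any vertex of the simplex. It therefore minimizes $F_\lambda$ over the whole simplex, and is the only optimal solution.
- **(F2)** Limits of optimal solutions are optimal. Hence, if the optimal solution is unique and has exactly $k$ positions, its support is selected.

## 2. Reductions from Parametric Optimization to Portfolio Selection

The first reduction uses nearly equal weights. For $d\in\mathbb R^n$ and $|S|=k$, put
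$$B(S)=k\sum_{i\in S}d_i^2-\Big(\sum_{i\in S}d_i\Big)^2 .$$

**Lemma 1.** *Let $2\le k\le n$ and $\eta\in(0,1)$, and let $a(S)=e_S^\top Ae_S$ with $A$ symmetric. There is a $\Sigma$ with $\|\Sigma-I\|\le\eta$ such that, for $\mu=0$ and every $\lambda>0$, each optimal solution of (1) has exactly $k$ positions, and its support minimizes $a(S)-B(S)/(1+\lambda)$ over $k$-subsets to within $2\eta$.*

*Proof of Lemma 1.* Put $R=\max(1,\|d\|,\|A\|)$, $\varepsilon=\eta/(40nk^3R^3)$, and
$$\Sigma=I+\varepsilon\Big(\mathrm{Diag}(d)-\frac{de^\top+ed^\top}{2k}\Big)+\frac{\varepsilon^2}{4k}A.$$
Then $\|\Sigma-I\|\le3n\varepsilon R\le\eta$.

Fix a $k$-subset $S$. Write points of the corresponding face of the simplex as $x=e_S/k+w$, where $w$ is supported on $S$ and $e^\top w=0$. With $\Lambda=1+\lambda$, expansion gives $2F_\lambda(x)=\Lambda/k+G(w)+E(w)$, where
$$G(w)=\Lambda\|w\|^2+\frac\varepsilon kd^\top w+\frac{\varepsilon^2a(S)}{4k^3},\qquad|E(w)|\le2\varepsilon R\|w\|^2+\varepsilon^2R\|w\|.$$
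Comparing with $w=0$ shows that the minimizer on the face has $\|w\|\le2\varepsilon R<1/k$. Its support is therefore $S$. On this ball, $|E|\le10\varepsilon^3R^3\le\eta\varepsilon^2/(4k^3)$.

The projection of $d$ onto the space of such $w$ has squared norm $B(S)/k$. Thus the minimizer of $G$ lies in the same ball, and
$$\min G=\frac{\varepsilon^2}{4k^3}\Big(a(S)-\frac{B(S)}\Lambda\Big).$$
These faces cover $\mathcal X_k$, so comparing their optimal values proves the lemma. ∎

The second reduction places almost all capital in one security.

**Lemma 2.** *Let $\Phi_t(v)=\frac12v^\top Hv-(c+tg)^\top v$ on $\mathbb R^{n-1}_+$, where $H\succ0$ and $g>0$. Let $\mathcal T\subset\mathbb R$ be finite. There are $\Sigma$, $\mu$ and $t_0$ such that the following hold at $\lambda=t+t_0>0$, for all $t\in\mathcal T$ and $2\le k\le n$.*

*(a) If $\Phi_t$ has a unique minimizer $v$ subject to $\|v\|_0\le k-1$, and $\|v\|_0=k-1$, then $\mathrm{supp}(v)\cup\{n\}$ is selected.*

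*(b) Let $v$ minimize $\Phi_t$ over the orthant. If $\|v\|_0\le k-1$ and $v$ is strictly complementary, then $\mathrm{Gap}(\lambda)=0$. If $\|v\|_0\ge k$, then $\mathrm{Gap}(\lambda)>0$.*

*Proof of Lemma 2.* After rescaling coordinates and shifting $t$, we may assume $g=e$ and $\lambda=t>0$. Take $\Sigma=KH\oplus0$ and $\mu=(c,0)$, with $K$ large. For $x=(v/K,\,1-e^\top v/K)$,
$$K\big(F_\lambda(x)-\lambda/2\big)=\Phi_t(v)+\frac\lambda{2K}\big(\|v\|^2+(e^\top v)^2\big).\tag{3}$$
Every point at least as good as $v=0$ lies in the compact set $\{\Phi_t\le0\}$. On that set, (3) converges uniformly to $\Phi_t$ as $K\to\infty$, and $x_n>0$ for large $K$. The cardinality constraint thus becomes $\|v\|_0\le k-1$.

In (a), the optimal solutions converge to $v$, and so eventually share its support. Strict convexity and (F2) give the claim.

In the first case of (b), strict complementarity persists for large $K$. The minimizer of $F_\lambda$ over the simplex is then $k$-sparse. Its value is a lower bound for (2), so the gap is zero.

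In the second case, use $v$ in (2), with $z_n=1$ and $z_i=1/(n-1)$ for $i<n$. Scaled as in (3), its value tends to $\Phi_t(v)$. The scaled value of (1) tends to the cardinality-constrained minimum of $\Phi_t$, which is strictly larger. ∎

## 3. Worst-Case Sensitivity to the Regularizer

### 3.1. A Path Through Every Subset

**Theorem 1.** *Let $2\le k\le n$, $\eta\in(0,1)$ and $0<\gamma'<\gamma''$. There is a $\Sigma$ with $\|\Sigma-I\|\le\eta$ such that, with $\mu=0$, every $k$-subset of $[n]$ is selected for some $\gamma\in(\gamma',\gamma'')$.*

*Proof of Theorem 1.* We construct $d$ and $a$ so that each $k$-subset uniquely minimizes $a(S)-sB(S)$ for some $s\in(0,1)$. The order of magnitude of $s$ will determine the largest element of the subset, and its precise value will determine the rest.

Put $M=100k$, $d_i=M^i$, $K=100kM^{2n}$ and $s_h=K^{h-n-1}$. Define
$$a(S)=\sum_{h\in S}s_h\psi_h(S),\qquad\psi_h(S)=\frac{d_h^2}4-\sum_{i\in S,\,i<h}d_i(2d_h-kd_i).$$
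This is a quadratic form in $e_S$. Since $\sum_{i<h}d_i\le d_h/(50k)\le d_h/100$,
$$0.23\,d_h^2\le\psi_h(S)\le0.25\,d_h^2.\tag{4}$$

Fix a target $k$-subset $T$, with largest element $m$. For any $k$-subset $S$ with largest element $m$, let
$$u_S=\sum_{i\in S\setminus\{m\}}d_i,\qquad q_S=\sum_{i\in S\setminus\{m\}}d_i^2 .$$
Set $\theta=u_T/d_m\le1/(50k)$ and $s=s_m/(1+\theta)\in[0.99s_m,s_m]$.

*Competitors with largest element $m$.* For these sets,
$$B(S)=(k-1)d_m^2+(kq_S-2d_mu_S)-u_S^2,\qquad\psi_m(S)=\tfrac14d_m^2+(kq_S-2d_mu_S).$$
Using $s_m-s=s\theta$ and completing the square, we obtain
$$a(S)-sB(S)=\text{const}+s\big[(u_S-u_T)^2+k\theta q_S\big]+\sum_{h\in S,\,h<m}s_h\psi_h(S),$$
where the constant does not depend on $S$. By (4), the last sum lies in $[0,s_m/400]$.

Suppose $S\ne T$, and let $j$ be the largest element of $S\triangle T$. Then $|u_S-u_T|\ge0.99d_j$ and $|q_S-q_T|\le2d_j^2$. So the value of $S$ exceeds that of $T$ by at least
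$$s(0.98-0.04)d_j^2-s_m/400\ge s_m/2.$$

*Competitors with largest element $h\neq m$.* We have $B(T)\ge(1-2\theta-\theta^2)d_m^2\ge0.97d_m^2$. Hence
$$a(T)-sB(T)\le-0.7\,s_md_m^2.$$
The competitor satisfies $B(S)\le2kd_h^2$. If $h<m$, its value is at least $-2ks_md_m^2/M^2\ge-0.01s_md_m^2$. If $h>m$, its value is at least $(0.23K-2k)s_md_h^2>0$.

Thus $T$ beats every competitor by at least $s_1/2$.

*Transfer to Problem (1).* As $\gamma$ ranges over $(\gamma',\gamma'')$, the number $1/(1+\lambda)=\gamma/(1+\gamma)$ ranges over an interval $(s',s'')$. Since $B$ is also a quadratic form in $e_S$, Lemma 1 applies to $\tilde a=s'B+(s''-s')a$. Use any accuracy below both $\eta$ and $(s''-s')s_1/4$. When $1/(1+\lambda)=s'+(s''-s')s$,
$$\tilde a-B/(1+\lambda)=(s''-s')(a-sB).$$
Every optimal solution therefore has support $T$. By strict convexity and (F2), $T$ is selected. ∎

For rational $\eta,\gamma',\gamma''$, the matrix has polynomial encoding length. The number of $k$-subsets visited is the largest possible. For fixed $k$, repeated visits can add little more, as the next result shows (proof in Appendix A.1).

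**Proposition 1.** *For fixed $k$, every instance of (1) has $N=O(n^k\log^*n)$.*

### 3.2. A Support That Keeps Returning

**Theorem 2.** *Let $3\le k\le n-2$. There are an instance of (1) and a $k$-subset that is selected at $\binom{n-3}{k-1}+1$ values of $\gamma$, with a different $k$-subset selected between each consecutive two.*

*Proof of Theorem 2.* Put $m=n-3$ and $\ell=k-1$. We apply Lemma 2(a) with coordinates $1,\dots,m,p,q$. Fix $T_0\subset[m]$ of size $\ell-2$, and let $S_0=T_0\cup\{p,q\}$. Let $\beta_i=2^i$ for $i\le m$ and $\beta_p=\beta_q=0$. Put
$$u(v)=\beta^\top(v-e_{T_0}),\qquad g=e+\delta\beta+\tfrac12(e_p-e_q),\qquad C=4^{m+3}.$$
For integers $|t|\le2^{m+3}$ and small $\delta>0$, define
$$\Phi_t(v)=\tfrac12\|v\|^2-(e+\delta tg)^\top v+\delta C(v_p-v_q)^2+\delta^2\Big[u(v)^2+v_p\Big(\tfrac18+C\sum_{i\in[m]\setminus T_0}v_i\Big)\Big].$$
Up to a constant, this has the form required by Lemma 2.

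On any set $S$ of $\ell$ coordinates, the minimizer is $e_S+O(\delta)$. If $S$ contains exactly one of $p,q$, its value is
$$-\ell/2-\delta t\ell+\delta(C\mp t/2)+O(\delta^2).$$
Otherwise, the term $\delta C(v_p-v_q)^2$ is $O(\delta^3)$, and the first two terms of $\Phi_t$ have minimum $-\frac12\sum_{i\in S}(1+\delta tg_i)^2$. The value is then
$$-\ell/2-\delta t\ell+\delta^2\big(c_t+W(S)\big)+O(\delta^3),$$
where $c_t$ does not depend on $S$ and
$$W(S)=\big(u(e_S)-t/2\big)^2+\mathbf 1_{p\in S}\big(\tfrac18-t^2/4+C|S\setminus S_0|\big).$$
Since $C>|t|/2$, sets of the first kind are never optimal for small $\delta$.

We have $W(S_0)=1/8$, while every other set containing $p,q$ has $W>1$. For $S\subseteq[m]$, the numbers $u(e_S)$ are distinct integers. Hence $S$ is uniquely optimal at $t=2u(e_S)$, where $W(S)=0$. At every odd $t$, all such sets have $W\ge1/4$, so $S_0$ is uniquely optimal.

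Thus $S_0$ occurs before, between and after the $\binom m\ell$ other sets. Lemma 2(a) completes the proof. ∎

**Remark 1.** The conclusion of BC's Proposition 2 remains true. The set of $\gamma$ for which a support is optimal is semialgebraic, and so has finitely many components.

### 3.3. Oscillation of the Relaxation Gap

**Theorem 3.** *For every $n\ge3$ there are $\Sigma$ and $\mu$ with the following property. For each $2\le k<n$, there are $\binom{n-2}{k-1}$ disjoint intervals of $\gamma$, each containing a point where the gap is zero and a point where it is positive.*

*Proof of Theorem 3.* Put $m=n-1$. Define affine functions of $(v,t)$ by $\tau_1=t$ and $\tau_{j+1}=2^{m-j}+\tau_j-2v_j$. For small $\rho>0$, let
$$\Phi_t(v)=\tfrac12\sum_{j=1}^m\rho^j(v_j-\tau_j)^2.$$
Here $v-\tau=Lv-te-\text{const}$, where $L$ is Murty's lower triangular matrix, with ones on the diagonal and twos below it. Writing $D=\mathrm{Diag}(\rho^j)$, we have $H=L^\top DL\succ0$ and $g=L^\top De>0$. So Lemma 2 applies, after dropping terms independent of $v$.

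The scaled partial derivatives are
$$\rho^{-j}\,\partial_j\Phi_t=(v_j-\tau_j)+2\sum_{l>j}\rho^{l-j}(v_l-\tau_l).$$
At $\rho=0$, the resulting complementarity system has the solution $v_j=\max(\tau_j,0)$, with $\tau_{j+1}=2^{m-j}-|\tau_j|$.

Let $\mathcal T$ consist of the $2^m$ odd integers in $(-2^m,2^m)$. For $t\in\mathcal T$, induction shows that $\tau_j$ is odd and $|\tau_j|<2^{m-j+1}$. The solution is therefore strictly complementary. As the principal submatrices of $L$ are invertible, its support and strict complementarity persist for small $\rho$.

Since $\tau_m=\pm1$, the signs of $\tau_1,\dots,\tau_m$ determine $t$ by backward recursion. Each sign pattern thus occurs exactly once. The same recursion shows that patterns differing only in the last sign come from consecutive elements of $\mathcal T$.

Exactly $\binom{m-1}{k-1}$ of these disjoint pairs have $k-1$ positive signs among the first $m-1$. In each such pair, the supports have sizes $k-1$ and $k$. Lemma 2(b) gives the result. ∎

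## 4. Sensitivity Under Random Expected Returns

The preceding examples need finely tuned data. We now determine how the number of switches can grow with the precision of $\mu$.

### 4.1. An Upper Bound

**Theorem 4.** *Let $2\le k\le n$, and let $\Sigma\succeq0$ be fixed with $\Sigma_{ii}\le1$. If the $\mu_i\in[-1,1]$ are independent with densities at most $\phi$, then $\mathbb EN\le46nk^2\phi$.*

*Proof of Theorem 4.* The optimal value is concave in $\mu$, and $-x$ is a supergradient for each optimal $x$. Almost surely, then, the optimal solution is unique at every rational $\lambda$.

By semialgebraicity, finitely many points divide $(0,\infty)$ into open intervals, each with a unique solution $x(\lambda)$ of constant support. So $N$ counts the *switch points*, at which the supports on the two sides differ.

Let $V_i(\lambda)$ be the optimal value with security $i$ excluded, and put
$$D_i(\lambda)=\inf\Big\{\frac{F_\lambda(y)-V_i(\lambda)}{y_i}:\ y\in\mathcal X_k,\ y_i>0\Big\}.$$
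If an optimal solution omits $i$, then $V_i=V$ and $D_i\ge0$. Moreover, $D_i+\mu_i$ does not depend on $\mu_i$. Therefore
$$\mathbb P\big(0\le D_i(\lambda)\le\zeta\big)\le\phi\zeta\qquad(\zeta>0).\tag{5}$$

Put $L=4+2\lambda$, $\kappa=\sqrt{L/\lambda}$, and
$$R(\lambda)=\begin{cases}2k\kappa,&\lambda<8k,\\4k^2/\lambda^2,&\lambda\ge8k.\end{cases}$$

**Claim.** *At each switch point $\lambda^*$, some security $i$ is omitted on one side, and on that side $\limsup_{\lambda\to\lambda^*}D_i(\lambda)/|\lambda-\lambda^*|\le R(\lambda^*)$.*

Let $S,S'$ be the left and right supports, and let $x,x'$ be the corresponding limits of $x(\lambda)$. Both limits are optimal at $\lambda^*$. With $Q=\Sigma+\lambda I$, the simplex has diameter at most $\sqrt L$ in the norm $\|y\|_Q=(y^\top Qy)^{1/2}$.

*Case 1: $x\neq x'$.* By (F1), both have $k$ positions, so their supports are $S$ and $S'$. Choose $i\in S'\setminus S$ with $x_i'$ largest. For $\lambda$ just below $\lambda^*$, optimality of $x'$ at $\lambda^*$ gives
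$$F_\lambda(x')-V(\lambda)\le\tfrac12(\lambda^*-\lambda)\big(\|x(\lambda)\|^2-\|x'\|^2\big).$$
With $\Delta=x'-x$, the limit superior in the claim is thus at most
$$\frac{\|x\|^2-\|x'\|^2}{2x_i'}\le\frac{\|\Delta\|}{x_i'}.\tag{6}$$

Now work at $\lambda^*$. The gradient at $x$ is constant on $S$, the gradient at $x'$ is constant on $S'$, and their difference is $Q\Delta$. If $j\in S\cap S'$, equality of the two objective values yields
$$\tfrac12\|\Delta\|_Q^2=-\nabla F_{\lambda^*}(x)^\top\Delta=\sum_{l\in S'\setminus S}x_l'\,(e_l-e_j)^\top Q\Delta\le kx_i'\sqrt L\,\|\Delta\|_Q.$$
Hence $\|\Delta\|_Q\le2kx_i'\sqrt L$. This also holds when $S\cap S'=\emptyset$, because then $kx_i'\ge1$. So (6) is at most $2k\kappa$.

Suppose that $\lambda^*\ge8k$. Since $\|\Sigma y-\mu\|_\infty\le2$ on the simplex, the positive weights of an optimal solution differ by at most $4/\lambda^*$. Consequently,
$$x_i'\ge\frac1{2k},\qquad\|x\|^2\le\frac1k+\frac{4k}{(\lambda^*)^2},\qquad\|x'\|^2\ge\frac1k.$$
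The left side of (6) is then at most $4k^2/(\lambda^*)^2$.

*Case 2: $x=x'$.* Take $i\in S\triangle S'$. Then $x_i=0$, and $x$ has fewer than $k$ positions. By (F1), it minimizes $F_{\lambda^*}$ over the simplex. Comparing the partial derivatives at $i$ and at the largest position gives $\lambda^*\le4k$.

Stationarity on the side where $i$ is held gives $\nabla F_{\lambda^*}(x)^\top(e_i-x)=0$ in the limit. On the other side, put $h=|\lambda-\lambda^*|$. For every $y$ in the simplex,
$$F_\lambda(y)-F_\lambda(x)\ge-h\|y-x\|+\tfrac\lambda2\|y-x\|^2\ge-\frac{h^2}{2\lambda}.$$
The feasible point $y=x+\theta(e_i-x)$ satisfies $F_\lambda(y)-F_\lambda(x)\le h\theta+L\theta^2/2$. Taking $\theta=h/\sqrt{L\lambda}$, we get
$$D_i(\lambda)\le h+\frac{L\theta}2+\frac{h^2}{2\lambda\theta}=(1+\kappa)h\le2k\kappa h.$$
This proves the claim.

Fix a compact interval $I\subset(0,\infty)$ and a continuous function $\tilde R>R$ on $I$. For all small $h$, the claim assigns to each switch point interior to $I$ a distinct grid point $\lambda\in h\mathbb Z\cap I$ at which $0\le D_i(\lambda)\le\tilde R(\lambda)h$ for some $i$. By (5) and Fatou's lemma, the expected number of these switch points is at most $n\phi\int_I\tilde R$.

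Letting $\int_I\tilde R$ approach $\int_IR$, and then enlarging $I$, gives
$$\mathbb EN\le n\phi\int_0^\infty R\le n\phi\big(16\sqrt2\,k^2+16\sqrt2\,k^{3/2}+k/2\big)\le46nk^2\phi.\qquad∎$$

### 4.2. A Matching Lower Bound in the Noise Level

**Theorem 5.** *There is a constant $C$ with the following property. For each $m\ge2$ and $n=3m+2$, there are $\Sigma\succeq0$ with $\Sigma_{ii}\le1$ and $\bar\mu\in[-\frac12,\frac12]^n$ such that $N\ge2^{m-1}-1$ whenever $2m+2\le k\le n$ and*
$$\|\mu-\bar\mu\|_\infty\le2^{-m}/(Cm^{18}).$$

Taking $\mu$ uniform on this cube gives $N=\Omega(\phi/\log^{18}\phi)$. Thus Theorem 4 cannot be improved to $\mathrm{poly}(n)\,\phi^{1-c}$ for any $c>0$.

The construction has $m$ levels, each of which applies the tent map $T(\sigma)=2|\sigma|-1$ to the capital it receives. Level $j$ has three securities, with weights $p_j,q_j,r_j$. A final security has weight $M_{m+1}$, and we put
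$$M_j=p_j+q_j+r_j+M_{j+1}.$$
One more security, the *anchor*, has weight $1-M_1$.

Let $b_j=2^{1-j}b_1$, where $b_1$ is chosen below. Let $\tau=1/(12m^2)$ and $w_j=(m+1-j)\tau$. Define
$$\Psi=(M_1-6b_1)^2+\sum_{j=1}^m\Psi_j,$$
$$\Psi_j=(p_j-q_j-M_j+7b_j)^2+(M_{j+1}-p_j-q_j-3b_j)^2+4w_jp_jq_j.$$
Every term is nonnegative on the simplex. The products $p_jq_j$ are not convex, but the slowly decreasing $w_j$ make the sum strongly convex (proof in Appendix A.2).

**Lemma 3.** *The function $\Psi$ is convex. There is an absolute constant $c\in(0,1]$ such that, with $\alpha=c/m^2$, we have $\Delta^\top\nabla^2\Psi\,\Delta\ge\alpha\|\Delta\|^2$ whenever $e^\top\Delta=0$.*

*Proof of Theorem 5.* Put $\delta=1/(16m)$, $\varepsilon=\delta^3$ and $b_1=\alpha\varepsilon/400$. Fix a perturbation $\xi$ with
$$\|\xi\|\le\varepsilon^2b_1b_m/4=\Theta(2^{-m}m^{-16}).$$
For $0<\lambda\le20b_1$, let $x(\lambda)$ be the unique minimizer of $\Psi(x)+\frac\lambda2\|x\|^2-\xi^\top x$ over the simplex. Its normalized masses $\sigma_j=M_j/b_j-7$ are continuous in $\lambda$.

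*Step 1: exact allocations.* Given $M_j=b_j(7+\sigma)$ with $|\sigma|\le1$, take
$$p_j=b_j\max(\sigma,0),\qquad q_j=b_j\max(-\sigma,0),\qquad r_j=b_j(4+\sigma-2|\sigma|)\ge b_j.$$
Then $\Psi_j=0$ and $M_{j+1}=b_{j+1}(7+T(\sigma))$. Since $T$ maps $[-1,1]$ into itself, this allocation continues through all later levels.

*Step 2: the error at level $j$ is small relative to $b_j$.* Suppose $|\sigma_j|\le1$ at $x=x(\lambda)$. Consider the slice of the simplex on which the anchor and the levels before $j$ are fixed at their values in $x$. Let $x^\circ$ be the point of this slice that is exact from level $j$ on.

The point $x^\circ$ minimizes $\Psi$ on the slice. Adding the first-order inequalities for $x$ and $x^\circ$, and applying Lemma 3, gives
$$\alpha\|x-x^\circ\|^2\le(\lambda M_j+\|\xi\|)\,\|x-x^\circ\|.$$
Since $M_j\le8b_j$ and $\lambda\le\alpha\varepsilon/20$, it follows that
$$\|x-x^\circ\|\le\varepsilon b_j,\qquad|\sigma_{j+1}-T(\sigma_j)|\le4\varepsilon\le\delta.\tag{7}$$
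In particular, $r_j>0$ and $M_{j+1}>0$.

*Step 3: signs determine holdings.* If $\sigma_j\in[\delta,1]$, then $p_j\ge(\delta-\varepsilon)b_j$. Suppose also that $q_j>0$, and move weight from $q_j$ to $r_j$. This preserves every $M_l$.

By (7), the two squared expressions in $\Psi_j$ have magnitudes at most $2\varepsilon b_j$ and $4\varepsilon b_j$. The ridge term and $\xi$ each contribute at most $\varepsilon b_j$ to the directional derivative. That derivative is therefore at most
$$14\varepsilon b_j-\frac{(\delta-\varepsilon)b_j}{3m^2}<0,$$
which contradicts optimality. Hence $p_j>0=q_j$. In the same way, $\sigma_j\in[-1,-\delta]$ implies $q_j>0=p_j$.

*Step 4: the ridge parameter sweeps the first level.* At $\lambda=\varepsilon^2b_1^2$, comparison with the exact allocation for $\sigma_1=-1$ gives
$$(M_1-6b_1)^2\le\lambda/2+2\|\xi\|\le\varepsilon^2b_1^2.$$
So $\sigma_1\le-1+\delta$.

At $\lambda=20b_1$, every portfolio with $M_1\le8b_1$ has objective at least $\lambda/2-161b_1^2$. Now take the exact allocation for $\sigma_1=1$ and move $b_1$ from the anchor to $r_1$. This portfolio has $\Psi=10b_1^2$ and squared norm at most $(1-9b_1)^2+81b_1^2$. Its objective is at most $\lambda/2-164b_1^2$, so $\sigma_1>1$ at the optimum.

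*Step 5: counting supports.* We define an interval $J_\omega\subseteq[-1,1]$ for each sign word $\omega$. Start from $J_\emptyset=[-1+\delta,1]$. Obtain $J_{\omega\pm}$ by removing length $\delta$ from each end of $T(J_\omega\cap\pm[\delta,1])$, allowing the result to be empty.

We claim that if $\omega$ has length $j-1$ and $J_\omega\ne\emptyset$, then $\sigma_j$ maps some compact $\lambda$-interval $I_\omega$ onto $J_\omega$, with $\omega_l\sigma_l\in[\delta,1]$ on $I_\omega$ for all $l<j$.

Recall that a continuous function on an interval whose image contains a compact interval maps some subinterval exactly onto it. Step 4 then gives the claim for the empty word. For the inductive step, restrict $I_\omega$ so that $\sigma_j$ has image $J_\omega\cap\pm[\delta,1]$. By (7), the image of $\sigma_{j+1}$ contains $J_{\omega\pm}$, and we restrict once more.

The lengths satisfy
$$|J_{\omega+}|+|J_{\omega-}|\ge2(|J_\omega|-4\delta).$$
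Their average over words of length $m$ is thus at least $2-\delta-4m\delta>1$. Each length is at most $2$, so at least $2^{m-1}$ of them are positive.

For each such word, $I_\omega$ has interior. On it, $x(\lambda)$ holds the anchor, the final security, every $r_j$, and the one of $p_j,q_j$ prescribed by $\omega_j$. These supports are distinct and have size $2m+2\le k$. All of them are therefore selected.

Finally, the coefficients of $\Psi$ are $O(m)$. Dividing the objective by a constant multiple of $m$ gives the required $\Sigma$ and $\bar\mu$, and only rescales $\lambda$. The permitted perturbations then include a cube of radius $\Omega(2^{-m}m^{-17.5})$. ∎

## 5. Summary of Findings

1. Good conditioning and a narrow range of $\gamma$ do not, by themselves, limit which securities are selected. For $k\ge2$, every $k$-subset can occur.
2. A support need not be optimal on an interval, and the relaxation gap need not be monotone. Both properties can fail exponentially often when $k$ is about $n/2$.
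3. With bounded variances and independent, bounded expected returns of bounded density, the expected path is short. Its linear dependence on $\phi$ has the best possible exponent among bounds polynomial in $n$.

Our examples concern exact optimality, and competing supports may have very close objective values. They are consistent with BC's Proposition 1, which bounds the loss in value from reusing a support, and with their experiments. We have not determined whether the factor $\log^*n$ in Proposition 1 can be removed, or the best dependence on $n$ and $k$ in Theorem 4.

## References

Askari A, d'Aspremont A, El Ghaoui L (2022) Approximation bounds for sparse programs. *SIAM J. Math. Data Sci.* 4.

Bach E, Huiberts S (2025) Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

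Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26.

Bertsimas D, Cory-Wright R (2021) A scalable algorithm for sparse portfolio selection. arXiv:1811.00138, first posted 2018. Numbering follows the March 2021 revision.

Carstensen PJ (1983) Complexity of some parametric integer and network programming problems. *Math. Programming* 26.

Fathi Y (1979) Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programming* 17.

Frangioni A, Gentile C (2006) Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Programming* 106.

Gärtner B, Jaggi M, Maria C (2012) An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3.

Huiberts S, Lee YT, Zhang X (2023) Upper and lower bounds on the smoothed complexity of the simplex method. *Proc. STOC*.

Li Y, Singer Y (2018) The well tempered Lasso. arXiv:1806.03190.

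Mairal J, Yu B (2012) Complexity analysis of the Lasso regularization path. *Proc. ICML*.

Markowitz H (1952) Portfolio selection. *J. Finance* 7.

Murty KG (1978) Computational complexity of complementary pivot methods. *Math. Programming Study* 7.

Murty KG (1980) Computational complexity of parametric linear programming. *Math. Programming* 19.

Sugishita N, Carvalho M (2025) Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.

Szemerédi E (1974) On a problem of Davenport and Schinzel. *Acta Arith.* 25.

## Appendix A. Omitted Proofs

### A.1. Proof of Proposition 1

We use the following theorem of Szemerédi (1974). Fix $s$. A sequence over $\nu$ symbols, with no equal neighbors and no alternating two-symbol subsequence of length $s$, has length $O(\nu\log^*\nu)$.

For $1\le|S|\le k$, minimize $F_\lambda$ over the affine hull of the face indexed by $S$. By Cramer's rule, the minimizer and its value are rational functions of $\lambda$ of degree $O(k)$. The minimizer is positive on $S$ on a union of $O(k^2)$ disjoint open intervals. Call $S$ together with one such interval a *piece*. For fixed $k$, there are $O(n^k)$ pieces.

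A sequence of switches gives a sequence of pieces with no equal neighbors. Suppose two pieces alternate. All the parameter values involved, except possibly the first and last, lie in both of their intervals. At those values, uniqueness of the optimum makes the difference of the two value functions nonzero, with alternating signs. The alternation therefore has length $O(k)$, and Szemerédi's theorem applies. ∎

### A.2. Proof of Lemma 3

Put $s_j=p_j-q_j$ and $y_j=p_j+q_j$, so that $4p_jq_j=y_j^2-s_j^2$. The variables $M_j,s_j,y_j$ are linear coordinates for the weights other than the anchor. In these coordinates, the quadratic part of $\Psi$ splits into blocks on disjoint variables.

The two end blocks are
$$M_1^2+(s_1-M_1)^2-w_1s_1^2,\qquad(M_{m+1}-y_m)^2+\tau y_m^2,$$
where $w_1\le1/12$. For $2\le j\le m$, the block is
$$P_j+w_{j-1}y_{j-1}^2-w_js_j^2,\qquad P_j=(s_j-M_j)^2+(M_j-y_{j-1})^2.$$

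Write $y=y_{j-1}$ and $u=s_j-y$. Then $P_j\ge u^2/2$. Since $w_j+2w_j^2/\tau\le3m^2\tau=1/4$,
$$w_{j-1}y^2-w_js_j^2=\tau y^2-2w_jyu-w_ju^2\ge\tfrac\tau2y^2-\tfrac14u^2.$$
The block is therefore at least $(P_j+\tau y^2)/2$.

Thus every block is at least an absolute constant times $\tau$ times the sum of squares of its variables. This proves convexity.

When $e^\top\Delta=0$, each entry of $\Delta$, including the anchor's, is a combination of at most three of these coordinates with bounded coefficients. Each coordinate appears in a bounded number of entries. The stated inequality follows. ∎
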